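# Dense squared distance correlation matrices are estimable from nearly √d compositional samples when the mean log abundance is stable

Claude

*Autonomous unpublished manuscript*

Nonlinear relationships among $d$ microbial taxa can be summarized by a matrix of distance correlations, which is assumed to be sparse when the taxa outnumber the $n$ samples. Here we show that estimation in relative spectral norm needs no sparsity if the entries are squared. We assume that log abundances have nondegenerate sub-exponential marginals and bounded bivariate densities, that zeros are unrelated to abundances, and that each pair of taxa co-occurs in a fixed fraction of samples. Let $\tau\ge 3d^{-1/2}$ bound the $L^4$ fluctuation of the mean log abundance of the taxa present in a sample. For $n\ge\sqrt d\log^3 d$, an explicit estimator has relative error of order at most $d^{1/4}(\sqrt{\log d/n}+\tau)$, whatever the sample-specific and taxon-specific biases. This rate, capped at one, is minimax optimal already for tables without zeros. Over the same class, neither the Pearson matrix nor the unsquared distance correlation matrix can be estimated consistently. Even from complete absolute abundances, uniformly consistent estimation of a dense unsquared matrix is possible exactly when $n\gg d^2/\log d$.

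---

A central aim of microbial ecology is to learn how the members of a community depend on one another. Sequencing data make this difficult. Each sample is scaled by an unknown sampling fraction and each taxon by an unknown efficiency. Many entries are zero, and there are usually more taxa than samples.

Lin, Eggesbø and Peddada [1] extended this program to nonlinear dependence. Their method, SECOM, corrects the two biases, computes distance correlations [2] from complete cases, and sparsifies the resulting matrix. They give convergence rates for their Pearson and Spearman matrices, but none for the distance correlation matrix. Like earlier linear methods [3,4], SECOM relies on sparsity, on the grounds that a $d\times d$ correlation matrix cannot otherwise be estimated from fewer than $d$ samples.

This leaves three questions about the nonlinear network. How many samples does it require? Must it be sparse? How accurate must the bias correction be?

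We answer these questions for relative spectral loss, one of the two matrix losses used in [1]. The answers depend sharply on whether one takes the square root in the definition of distance correlation. Without the square root, the sample size needed is of order $\sqrt d$, up to logarithms. With it, the sample size needed is of order $d^2/\log d$ even if absolute abundances are known. The Methods section states the assumptions and theorems, and the Supplementary Methods contain the proofs.

## Results

Let $D$ be the distance correlation matrix of the log abundances, and let $Q_{lm}=D_{lm}^2$. The two matrices rank pairs of taxa in the same order, and both vanish exactly at the independent pairs. We measure error by

$$\ell(\hat A,A)=\min\{1,\ \|\hat A-A\|/\|A\|\},$$

where $\|\cdot\|$ is the spectral norm. When this loss tends to zero, every eigenspace separated by a gap of order $\|A\|$ is estimated consistently. Such eigenspaces underlie spectral clustering and eigenvector centrality.

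### The squared matrix needs nearly √d samples

Under Assumptions 1–4, which restrict no entry of $Q$ to be zero, an unthresholded variant of SECOM satisfies

$$\mathbb E\,\ell(\hat Q,Q)\le C\,d^{1/4}\Big(\sqrt{\tfrac{\log d}{n}}+\tau\Big)\qquad\text{for } n\ge\sqrt d\log^3d .\tag{1}$$

Theorem 1 gives a finer bound in which the effective rank $d/\|Q\|$ replaces the polynomial dependence on $d$. Theorem 2 shows that both terms of (1) are necessary, including the logarithm.

The second term determines how stable the community must be. Assumption 1 of [1] says that the variance of the mean log abundance tends to zero. For complete tables of log-normal abundances, our results show that the exact requirement for estimating $Q$ is that this variance be $o(d^{-1/2})$. Independent taxa give a variance of order $1/d$.

### The unsquared matrix is much harder

Under the same assumptions, the minimax risks for $D$ and for the Pearson matrix stay bounded away from zero at every sample size (Theorem 2).

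Suppose instead that complete absolute abundances are observed and that each row of $D$ has at most $k$ nonzero entries. For $d^{1/2+\alpha}\le k\le d$ with fixed $\alpha>0$, and $n$ at most polynomial in $d$, the minimax risk has order

$$\min\{1,\ k/\sqrt{n\log d}\}$$

(Theorem 3). The rate is smaller by a factor $\log d$ than the usual thresholding bound $k\sqrt{\log d/n}$.

**Table 1 | Uniform consistency without sparsity, for complete tables as $d\to\infty$**

| Target | Data | Sufficient | Necessary |
|---|---|---|---|
| $Q$ | Compositional | $n\gg\sqrt d\log^2d$ and $\tau\ll d^{-1/4}$ | $n\gg\sqrt d\log d$ and $\tau\ll d^{-1/4}$ |
| $D$ or Pearson | Compositional | Impossible | – |
| $D$ | Absolute | $n\gg d^2/\log d$ | $n\gg d^2/\log d$ |

The first two rows use Assumptions 1–4 and the last uses Assumption 1.

### Illustration: a network with no individually detectable edge

Let $X_l=e_l+(-1)^ld^{-1/4}Z$, where $Z,e_1,\dots,e_d$ are independent standard normal variables. Two groups of taxa thus respond weakly, and in opposite directions, to one environmental factor.

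Every correlation has size about $d^{-1/2}$. If $n=o(d)$, the data on any single pair are asymptotically indistinguishable from independent data, since the Kullback–Leibler divergence is $O(n/d)$. Nevertheless $\|Q-I\|\to0.79\ldots$ by formula (F4) below. Here $\tau=3d^{-1/2}$ is admissible, so $\hat Q$ is consistent as soon as $n\gg\sqrt d\log^2d$.

## Discussion

When the goal is the global structure of a nonlinear network, these results support three changes to SECOM: use the unbiased estimator of squared distance covariance, omit the square root, and omit the threshold.

The gain has a simple source. The squared distance covariance matrix is the second moment matrix of a vector computed from a pair of samples, and there are about $n^2$ pairs. These pairs are dependent, and so are the taxa. Proposition 1 shows that $n^2$ is still the effective sample size for consistency, up to logarithms. The compositional error is handled by a norm on the whole network, because adding up entrywise error bounds loses too much.

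There are limitations. As in [1], the model does not cover zeros caused by low abundance. Spectral accuracy does not identify each weak edge. Theorem 3 concerns absolute abundances only, and the first row of Table 1 leaves a gap of one logarithm. The constants are not optimized, and we report no numerical experiments.

## Methods

### Description of existing results

**Linear correlation.** For Gaussian data, the sample covariance matrix has small relative spectral error exactly when $n$ is large compared with the effective rank [5]. Under sparsity, thresholding gives bounds of order $k\sqrt{\log d/n}$ [6,7]. For compositional data there is an additional approximation error [4].

**Nonlinear correlation.** Existing theory covers entrywise concentration [8], minimax bounds for a single dependence measure [9], tests of mutual independence [10], and limiting spectra of consistent rank correlation matrices under mutual independence [11]. Spectral methods are also applied to distance correlation matrices in practice [12]. We know of no earlier minimax rate for these matrices in spectral norm, with or without compositionality.

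**Methods used here.** We use the unbiased estimator of [13,14] and the Hilbert space description of distance covariance in [15]. Lemma 3 adapts a variance calculation for masked covariance estimators [16]. Iterating the matrix Khintchine inequality is a standard method for matrix U-statistics [17]. Sample sizes of order $\sqrt d$ are known to suffice for certain scalar quadratic functionals [18].

The logarithmic gain in Theorem 3, and its two-prior lower bound, follow ideas developed for scalar nonsmooth functionals [19–21]. Scalar functionals of sparse correlation matrices are studied in [22]. Removing bias by adding imaginary noise goes back to Stefanski [23].

### Model set-up

The rows $(X_{i1},\dots,X_{id})$, $i\le n$, are independent copies of a vector $X$ of log abundances, with $n,d\ge2$. Taxon-level measurement error is included in $X$, as it is in the target of [1]. Let $J_i$ be the set of taxa present in sample $i$. We observe

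$$o_{il}=s_i+c_l+X_{il},\qquad l\in J_i.\tag{2}$$

The $c_l$ are unknown constants. The $s_i$ are unknown and may depend on the abundances in any way. The table is *complete* if every $J_i$ contains all taxa.

In $\mathcal H=L^2(\mathbb R)$, put $\psi(x,y)=1_{[x,\infty)}-1_{[y,\infty)}$. Then $\|\psi(x,y)\|^2=|x-y|$, and

$$h(x_1,\dots,x_4):=\langle\psi(x_1,x_2),\psi(x_3,x_4)\rangle=\tfrac12\big(|x_1-x_4|+|x_2-x_3|-|x_1-x_3|-|x_2-x_4|\big).$$

With $X'$ an independent copy of $X$, the squared distance covariance is [2,15]

$$V_{lm}=\big\|\mathbb E\,\psi(X_l,X_l')\otimes\psi(X_m,X_m')\big\|^2=4\iint\operatorname{Cov}(1\{X_l\le s\},1\{X_m\le t\})^2\,ds\,dt .\tag{3}$$

We have $Q_{lm}=V_{lm}/\sqrt{V_{ll}V_{mm}}$ and $D_{lm}=\sqrt{Q_{lm}}$. Fix $K\ge10$ and $\delta\in(0,1]$.

**Assumption 1.** Marginal tails. For every $l$, $\mathbb E\exp(|X_l-\mathbb EX_l|/K)\le2$ and $V_{ll}\ge K^{-2}$.

**Assumption 2.** Bivariate densities. For $l\ne m$, the pair $(X_l,X_m)$ has a density bounded by $K$.

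**Assumption 3.** Co-occurrence. The sets $J_i$ are nonempty and nonrandom, and every pair of taxa is present together in at least $\delta n$ samples.

**Assumption 4.** Stable mean. For some $\tau\ge3d^{-1/2}$ and every $i$,

$$\Big\|\frac1{|J_i|}\sum_{l\in J_i}(X_l-\mathbb EX_l)\Big\|_{L^4}\le\tau .$$

Random presence patterns that are independent of the abundances are covered by conditioning. Below, $c$ and $C$ are positive constants that depend only on $K$, $\delta$ and, in Theorem 3, $\alpha$.

### Estimation of the squared distance correlation matrix

1. Split the samples into a pilot part and a main part, so that every pair of taxa co-occurs at least $\delta n/4$ times in each.
2. Let $\hat\mu_l$ be the average of $o_{il}-o_{i1}$ over the pilot samples containing taxa $1$ and $l$. In the main part, put
$$Y_{il}=o_{il}-\frac1{|J_i|}\sum_{j\in J_i}(o_{ij}-\hat\mu_j).$$
3. Let $\hat V_{lm}$ be the average of $h(Y_{i_1l},\dots,Y_{i_4l})\,h(Y_{i_1m},\dots,Y_{i_4m})$ over ordered quadruples of distinct main samples containing $l$ and $m$. Put $\hat Q_{lm}=\hat V_{lm}/(\hat V_{ll}\hat V_{mm})^{1/2}$.

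If no split exists or a denominator vanishes, put $\hat Q=I$. Step 3 is the unbiased estimator of [13] applied to complete cases, and costs $O(n\log n)$ operations per pair [14].

**Theorem 1.** *Let $L=\log(nd)$ and $r=d/\|Q\|\in[1,d]$. Under Assumptions 1–4,*

$$\mathbb E\,\ell(\hat Q,Q)\le C\Big\{r^{1/4}\Big(\sqrt{\frac Ln}+\tau\Big)+\frac{L^2\sqrt r}{n}\Big\}.\tag{4}$$

This implies (1). If $\sqrt d\log^3d\le n\le d^2$, then $L\le3\log d$ and the last term is absorbed. If $n>d^2$, every term is $O(d^{1/4}\tau)$.

**Theorem 2.** *Let $d$ be sufficiently large and $\tau\ge3d^{-1/2}$. Take infima over all estimators based on a complete table (2). Take suprema over all biases and all laws satisfying Assumptions 1, 2 and 4. Then, for every $n$,*

$$\inf_{\hat A}\sup\mathbb E\,\ell(\hat A,Q)\ge c\min\Big\{1,\ d^{1/4}\Big(\sqrt{\tfrac{\log d}n}+\tau\Big)\Big\}.$$

*If $Q$ is replaced by $D$ or by the Pearson correlation matrix, the minimax risk is at least $c$.*

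**Remark 1.** Theorem 1 also holds for a fixed number of ecosystems sampled from the same subjects, each with its own sampling fractions and each satisfying Assumption 4. Step 2 is then carried out within each ecosystem. The proof is unchanged, because Lemma 2 allows the residual bias to differ between taxa.

### Estimation of the unsquared distance correlation matrix

Now suppose that the $X_{il}$ are all observed. Put $N=\lfloor n/4\rfloor$, $B=C_1\log d$ and $T=c_1\sqrt{\log d}$, where $C_1$ is a large constant and $c_1$ is a small one.

From $2N$ disjoint pairs $(i,i')$ of samples, form vectors $u^1,\dots,u^{2N}\in\mathcal H^d$ with coordinates $\psi(X_{il},X_{i'l})$. Replace $u^a$ by zero if $\max_l\|u^a_l\|^2>B$. Let $\omega_a=(1+\mathrm i)/2$ for $a\le N$ and $\omega_a=(1-\mathrm i)/2$ for $a>N$, where $\mathrm i^2=-1$. Define

$$z_{lm}^2=\frac1N\sum_{a,b}\omega_a\omega_b\langle u_l^a,u_l^b\rangle\langle u_m^a,u_m^b\rangle,\qquad F_{lm}=\operatorname{Re}\frac2\pi\int_0^T\frac{1-\cos(tz_{lm})}{t^2}\,dt,$$

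$$\hat\sigma_l=\Big\|\frac1{2N}\sum_au_l^a\otimes u_l^a\Big\|,\qquad \hat D_{lm}=\frac{F_{lm}}{\sqrt{N\hat\sigma_l\hat\sigma_m}}.$$

The sign of $z_{lm}$ is immaterial. Put $\hat D=I$ if a denominator vanishes.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. Let $d$ be sufficiently large, $d^{1/2+\alpha}\le k\le d$ and $n\le d^{1/\alpha}$. Consider the laws satisfying Assumption 1 for which each row of $D$ has at most $k$ nonzero entries. From $n$ direct observations of $X$,*

$$c\min\Big\{1,\frac k{\sqrt{n\log d}}\Big\}\le\inf_{\hat A}\sup\mathbb E\,\ell(\hat A,D)\le\sup\mathbb E\,\ell(\hat D,D)\le C\min\Big\{1,\frac k{\sqrt{n\log d}}\Big\}.$$

The estimator does not use $k$. Taking $k=d$, and noting that the minimax risk is nonincreasing in $n$, gives the last row of Table 1.

## Supplementary Methods

### Notation and cited results

The symbol $\|\cdot\|$ denotes the spectral norm of a real matrix, and the Hilbert norm of a vector or of an element of $\mathcal H\otimes\mathcal H$. We write $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. If $|A_{lm}|\le A'_{lm}$ for all $l,m$, then $\|A\|\le\|A'\|$. The norm of a symmetric matrix is at most its largest absolute row sum.

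**(F1)** [24, Theorem 3.1] Let $\xi_a$ be independent centered vectors in a Hilbert space, with $\|\xi_a\|\le b$ and $\sum\mathbb E\|\xi_a\|^2\le s^2$. For $0<\lambda\le1/b$,
$$\Pr\big(\big\|\textstyle\sum\xi_a\big\|\ge x\big)\le2e^{-\lambda x+\lambda^2s^2}.$$

**(F2)** [25, Theorem 4.1.1] For fixed $p\times q$ matrices $A_a$ and independent uniform signs $\sigma_a$,
$$\mathbb E\big\|\textstyle\sum\sigma_aA_a\big\|\le\sqrt{2\log(p+q)}\,\max\big\{\big\|\sum A_aA_a^\top\big\|,\big\|\sum A_a^\top A_a\big\|\big\}^{1/2}.$$

**(F3)** [26] Let $Z_a$ be symmetric $d\times d$ martingale differences with $\|Z_a\|\le b$ and $\|\sum\mathbb E_{a-1}Z_a^2\|\le s^2$ almost surely. Then
$$\Pr\big(\big\|\textstyle\sum Z_a\big\|\ge x\big)\le2d\exp\{-x^2/(2s^2+2bx/3)\}.$$

**(F4)** [2, Theorem 7 and its proof] A bivariate normal pair with correlation $\rho$ has squared distance correlation
$$\mathcal Q(\rho)=4\kappa\int_0^{|\rho|}\big(\arcsin x-\arcsin\tfrac x2\big)dx\le\rho^2,\qquad \kappa=\frac1{4(1+\pi/3-\sqrt3)}=0.79\ldots$$
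Hence $\mathcal Q'(\rho)\ge2\kappa\rho$ for $\rho\ge0$, and $\mathcal Q(\rho)\sim\kappa\rho^2$ as $\rho\to0$. A normal coordinate has $V_{ll}=\operatorname{Var}(X_l)/(\pi\kappa)$.

### A norm for networks

A *feature* is a square-integrable random element $u=(u_l)$ of $\mathcal H^d$. An *array* is a family $G=(G_{lm})$ of elements of $\mathcal H\otimes\mathcal H$. We regard these elements as Hilbert–Schmidt operators, and call $G$ symmetric if $G_{ml}=G_{lm}^*$. Write $u\otimes v$ for the array $(u_l\otimes v_m)$, and define

$$G\bullet G'=\big(\langle G_{lm},G'_{lm}\rangle\big)\in\mathbb R^{d\times d},\qquad \|G\|_\bullet=\|G\bullet G\|^{1/2},\qquad \nu(u)=\|\mathbb E\,u\otimes u\|_\bullet^{1/2}.$$

By (3), the feature $(\psi(X_l,X_l'))_l$ has $\nu^4=\|V\|$. Setting a fixed set of coordinates to zero does not increase $\nu$.

**Lemma 1.** *The function $\|\cdot\|_\bullet$ is a norm. For every real matrix $\Pi$, arrays $G,G'$ and jointly distributed features $u,v$,*

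$$\|\Pi\circ(G\bullet G')\|\le\max|\Pi_{lm}|\,\|G\|_\bullet\|G'\|_\bullet,\qquad \|\mathbb E\,u\otimes v\|_\bullet\le\nu(u)\nu(v).$$

*Consequently $\nu(u+v)\le\nu(u)+\nu(v)$, and*

$$\|\mathbb E(u+v)\otimes(u+v)-\mathbb E\,u\otimes u\|_\bullet\le2\nu(u)\nu(v)+\nu(v)^2.\tag{5}$$

*Proof.* We have $\|G\|_\bullet^2=\sup\sum x_ly_m\|G_{lm}\|^2$, where $x,y$ range over nonnegative unit vectors. This gives the triangle inequality. With Cauchy–Schwarz it also gives the first bound.

Let $(u',v')$ be an independent copy of $(u,v)$. Then

$$\sum_{l,m}x_ly_m\|\mathbb E\,u_l\otimes v_m\|^2=\mathbb E\Big[\sum_lx_l\langle u_l,u_l'\rangle\sum_my_m\langle v_m,v_m'\rangle\Big].$$

By the same identity, the two sums on the right have second moments at most $\nu(u)^4$ and $\nu(v)^4$. Cauchy–Schwarz gives the second bound. The remaining claims follow by expanding $(u+v)\otimes(u+v)$. ∎

**Lemma 2.** *Let $X$ satisfy Assumption 2. Suppose $|Y_l-X_l|\le|\epsilon|$ for all $l$, where $\|\epsilon\|_{L^4}\le t$ and $t\ge d^{-1/2}$. The dependence among $X$, $Y$ and $\epsilon$ is arbitrary. Then $\Delta=(\psi(Y_l,X_l))_l$ satisfies $\nu(\Delta)\le Cd^{1/4}t$.*

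*Proof.* Let primes denote an independent copy. The function $|\Delta_l|$ is the indicator of an interval with endpoint $X_l$ and length at most $|\epsilon|$. On the event $|\epsilon'|\le|\epsilon|$, therefore,

$$|\langle\Delta_l,\Delta_l'\rangle|\le|\epsilon|\,1\{|X_l'-X_l|\le2|\epsilon|\}.$$

For $l\ne m$, use the symmetry between the two copies and then integrate over $(X_l',X_m')$:

$$\|\mathbb E\,\Delta_l\otimes\Delta_m\|^2=\mathbb E\langle\Delta_l,\Delta_l'\rangle\langle\Delta_m,\Delta_m'\rangle\le2\,\mathbb E[\epsilon^2\cdot16K\epsilon^2]\le32Kt^4 .$$

For $l=m$ the same quantity is at most $t^2\le dt^4$. Summing a row gives $\nu(\Delta)^4\le(32K+1)dt^4$. ∎

### Concentration with n² effective samples

**Lemma 3.** *Let $G$ be a fixed symmetric array, and put $g_l=\sum_j\|G_{lj}\|^2$. Let $u$ be a feature with $\max_l\|u_l\|^2\le B$. Put $\Sigma=\mathbb E\,u\otimes u$ and $H=G\bullet(u\otimes u)$. Then $\mathbb EH^2\preceq BP$ for a matrix $P$ with $|P_{lm}|\le\sqrt{g_lg_m}\,\|\Sigma_{lm}\|$. In particular,*

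$$\|\mathbb EH^2\|_F\le B\sqrt d\,\|\Sigma\|_\bullet\|G\|_\bullet^2 .$$

*Proof.* Since $H_{jl}=\langle u_j,G_{jl}u_l\rangle$, every $x\in\mathbb R^d$ satisfies

$$x^\top H^2x=\sum_j\Big\langle u_j,\sum_lx_lG_{jl}u_l\Big\rangle^2\le B\sum_j\Big\|\sum_lx_lG_{jl}u_l\Big\|^2 .$$

The last sum has expectation $x^\top Px$, where $P_{lm}=\sum_j\langle G_{jl}^*G_{jm},\Sigma_{lm}\rangle$. Cauchy–Schwarz gives the entrywise bound. Finally $\|P\|_F^2\le g^\top(\Sigma\bullet\Sigma)g$, and $g=(G\bullet G)\mathbf 1$ has norm at most $\sqrt d\,\|G\|_\bullet^2$. ∎

The next inequality avoids the logarithm in the matrix Bernstein inequality.

**Lemma 4.** *Let $Z_a$ be independent centered symmetric matrices with $\|Z_a\|\le b$, and put $\mathcal V=\sum\mathbb EZ_a^2$. Then $\mathbb E\|\sum Z_a\|^2\le b^2+3\|\mathcal V\|_F$.*

*Proof.* The matrix $\sum Z_a^2$ has the same norm as the block matrix $[Z_aZ_{a'}]_{a,a'}$. Separating the diagonal blocks gives

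$$\Big\|\sum_aZ_a\Big\|^2\le b^2+\Big(\sum_{a\ne a'}\|Z_aZ_{a'}\|_F^2\Big)^{1/2}+\Big\|\sum_{a\ne a'}Z_aZ_{a'}\Big\|_F .$$

By independence,

$$\sum_{a\ne a'}\mathbb E\|Z_aZ_{a'}\|_F^2=\sum_{a\ne a'}\operatorname{tr}(\mathbb EZ_a^2\,\mathbb EZ_{a'}^2)\le\|\mathcal V\|_F^2 .$$

The matrices $Z_aZ_{a'}+Z_{a'}Z_a$ belonging to different unordered pairs are orthogonal in $L^2$. So the last term has second moment at most $2\|\mathcal V\|_F^2$. The claim follows because $1+\sqrt2\le3$. ∎

**Proposition 1.** *Let $u^1,\dots,u^N,v^1,\dots,v^N$ be independent features, not necessarily identically distributed. Suppose that each has $\nu^4\le\Lambda$ and coordinates of squared norm at most $B$. Let $\Pi$ be a fixed symmetric matrix with entries in $[-1,1]$, and put*

$$\hat\Sigma=\frac1N\sum_au^a\otimes u^a,\qquad\hat\Sigma'=\frac1N\sum_bv^b\otimes v^b,\qquad S=\Pi\circ(\hat\Sigma\bullet\hat\Sigma').$$

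*Let $\eta^2=B\sqrt{d/\Lambda}/N$ and $\lambda=\log(2dN)$. If $\lambda\eta^2\le1$, then*

$$\mathbb E\|S-\mathbb ES\|\le C\Lambda(\eta+\lambda\eta^2).$$

*Proof.* The difference $S-\mathbb ES$ is the sum of two linear terms and the bilinear term

$$S_2=\Pi\circ\big((\hat\Sigma-\mathbb E\hat\Sigma)\bullet(\hat\Sigma'-\mathbb E\hat\Sigma')\big).$$

*Linear terms.* One of them is $N^{-1}\sum(H_a-\mathbb EH_a)$, where $H_a=G\bullet(u^a\otimes u^a)$ and $G_{lm}=\Pi_{lm}\mathbb E\hat\Sigma'_{lm}$. By Lemma 1, $\|G\|_\bullet^2\le\Lambda$. Hence $\|H_a\|\le\|H_a\|_F\le B\sqrt{d\Lambda}$. By Lemma 3, $\|\mathbb EH_a^2\|_F\le B\sqrt d\,\Lambda^{3/2}$.

Lemma 4 therefore applies with $b=2\Lambda\eta^2$ and $\|\mathcal V\|_F\le\Lambda^2\eta^2$. Since $\eta\le1$, this term has expected norm at most $C\Lambda\eta$. The other linear term is treated in the same way.

*Bilinear term.* Put $w_{ab}=(\langle u^a_l,v^b_l\rangle)_l\in[-B,B]^d$ and $A_{ab}=\Pi\circ w_{ab}w_{ab}^\top$. Symmetrizing each group of features gives

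$$\mathbb E\|S_2\|\le4N^{-2}\,\mathbb E\Big\|\sum_{a,b}\sigma_a\sigma'_bA_{ab}\Big\|.$$

Apply (F2) to the signs $\sigma'_b$. The resulting variance factor equals $\|\sum_a\sigma_a[A_{a1},\dots,A_{aN}]\|$. Applying (F2) to these $d\times dN$ matrices yields

$$\mathbb E\|S_2\|\le\frac{C\lambda}{N^2}\,\mathbb E\Big(\Big\|\sum_{a,b}A_{ab}^2\Big\|^{1/2}+\big\|[A_{ab}]_{a,b}\big\|\Big).\tag{6}$$

For the first term in (6), write $A_{ab}=\operatorname{diag}(w_{ab})\,\Pi\operatorname{diag}(w_{ab})$. Then $A_{ab}^2\preceq B^2\,\Pi^2\circ w_{ab}w_{ab}^\top$. The matrix square $\Pi^2$ is positive semidefinite, with diagonal entries at most $d$. Put $S^*=\hat\Sigma\bullet\hat\Sigma'=N^{-2}\sum w_{ab}w_{ab}^\top$. The Schur product theorem gives

$$\Big\|\sum_{a,b}A_{ab}^2\Big\|\le B^2dN^2\|S^*\|.$$

For the second term, take unit vectors $x=(x_{al})$ and $y=(y_{bm})$ in $\mathbb R^{Nd}$. Then

$$\sum_{a,b}x_a^\top A_{ab}y_b=\sum_{l,m}\Pi_{lm}\Big\langle\sum_ax_{al}\,u^a_l\otimes u^a_m,\ \sum_by_{bm}\,v^b_l\otimes v^b_m\Big\rangle .$$

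Let $\Gamma$ and $\Gamma'$ be the Gram matrices of $(u^a)$ and $(v^b)$ in $\mathcal H^d$. We have

$$\sum_{l,m}\Big\|\sum_ax_{al}\,u^a_l\otimes u^a_m\Big\|^2=\sum_l\sum_{a,a'}\Gamma_{aa'}\langle x_{al}u_l^a,x_{a'l}u_l^{a'}\rangle\le B\|\Gamma\|,$$

and similarly for $y$. Thus $\|[A_{ab}]\|\le B\sqrt{\|\Gamma\|\|\Gamma'\|}$. For $a\ne a'$, Lemma 1 gives

$$\mathbb E\Gamma_{aa'}^2=\mathbf 1^\top\big[(\mathbb E\,u^a\otimes u^a)\bullet(\mathbb E\,u^{a'}\otimes u^{a'})\big]\mathbf 1\le d\Lambda .$$

Bounding the off-diagonal part by its Frobenius norm, we obtain $\mathbb E\|\Gamma\|\le dB+N\sqrt{d\Lambda}$. The same holds for $\Gamma'$.

*Conclusion.* Substituting in (6), and using $\eta\le1$,

$$\mathbb E\|S-\mathbb ES\|\le C\Lambda\eta+C\lambda\eta^2\big(\Lambda+\sqrt{\Lambda\,\mathbb E\|S^*\|}\big).\tag{7}$$

First take all entries of $\Pi$ equal to one, so that $S=S^*$. Since $\|\mathbb ES^*\|\le\Lambda$, (7) gives $\mathbb E\|S^*\|\le C\Lambda+C\sqrt{\Lambda\,\mathbb E\|S^*\|}$. Hence $\mathbb E\|S^*\|\le C\Lambda$. Inserting this in (7) proves the result for every $\Pi$. ∎

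### Proof of Theorem 1

The loss is at most one, so we may assume that the expression in braces in (4) is below a small constant. Then $n/L$ is large. By Hoeffding's inequality, a uniformly random split fails Step 1 with probability at most $2d^2e^{-\delta n/8}<1$. A valid split therefore exists. Assumption 1 gives $c\le V_{ll}\le C$, so $\|V\|$ and $\|Q\|$ are comparable.

**Removing the biases.** Put $\mu_l=c_l+\mathbb EX_l$ and $\zeta_l=\hat\mu_l-\mu_l+\mu_1$. The $s_i$ cancel in $\hat\mu_l$. The scalar Bernstein inequality gives $\max_l|\zeta_l|\le C\sqrt{L/n}$ with probability at least $1-1/n$. Condition on pilot abundances for which this holds. In the main part,

$$Y_{il}=X_{il}+(c_l-\mu_1)+\epsilon_i,\qquad\epsilon_i=-\frac1{|J_i|}\sum_{j\in J_i}(X_{ij}-\mathbb EX_j-\zeta_j).$$

Since $h$ is translation invariant, we drop the constants $c_l-\mu_1$. We also define $Y_{il}=X_{il}+\epsilon_i$ for absent taxa.

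The rows are now independent. The $\epsilon_i$ are uniformly sub-exponential, by Jensen's inequality, and $\|\epsilon_i\|_{L^4}\le t:=\tau+C\sqrt{L/n}$. We may assume $r^{1/4}t\le1$.

**Representing the estimator.** Let $n'$ be the number of main samples, and let $n'_{lm}$ count those that contain $l$ and $m$. Put $N=\lfloor n'/4\rfloor$. Given an ordering of the main samples, form $2N$ consecutive disjoint pairs. To the pair $(i,i')$ attach the feature

$$u_l=1\{l\in J_i\cap J_{i'}\}\,\psi(Y_{il},Y_{i'l}).$$

Build $\hat\Sigma$ from the first $N$ features and $\hat\Sigma'$ from the others. Counting quadruples shows that

$$\hat V=\operatorname*{average}_{\text{orderings}}\ \Pi\circ(\hat\Sigma\bullet\hat\Sigma'),\qquad\Pi_{lm}=\binom{n'}4\Big/\binom{n'_{lm}}4\le C.\tag{8}$$

By convexity, it suffices to bound bias and expected fluctuation for each fixed ordering.

**Bias.** Let $\tilde u$ be the feature obtained by using $X$ in place of $Y$. With these features the expectation of (8) is exactly $V$, by (3). Moreover $\nu(\tilde u)\le\|V\|^{1/4}$.

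On the coordinates in $J_i\cap J_{i'}$ we have $u_l-\tilde u_l=\psi(Y_{il},X_{il})-\psi(Y_{i'l},X_{i'l})$. Lemmas 1 and 2 give

$$\nu(u-\tilde u)\le Cd^{1/4}t\le C\|V\|^{1/4}r^{1/4}t .$$

Thus $\nu(u)^4\le C\|V\|$. By (5) and the first bound of Lemma 1,

$$\|\mathbb E\hat V-V\|\le C\|V\|\,r^{1/4}t.\tag{9}$$

Since $h$ is Lipschitz in each argument, Cauchy–Schwarz also gives $\max_l|\mathbb E\hat V_{ll}-V_{ll}|\le Ct$.

**Fluctuation.** Replace a feature by zero if some coordinate has squared norm above $B=C_2L$. For large $C_2$, the probability that any pair of samples is affected is at most $(nd)^{-10}$. By Cauchy–Schwarz, each entry of $\mathbb E\,u\otimes u$ changes by at most $C(nd)^{-5}$. We may therefore use the truncated features in (8), at an additional cost $O(1/n)$ in the risk and in the relative bias.

Apply Proposition 1 with $\Lambda=C\|V\|$, after rescaling $\Pi$. Here $\eta^2\le CL\sqrt r/n$, and $\lambda\eta^2\le1$ by our initial reduction. Hence

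$$\mathbb E\|\hat V-\mathbb E\hat V\|\le C\|V\|\big(r^{1/4}\sqrt{L/n}+L^2\sqrt r/n\big).\tag{10}$$

**Normalization.** Apply (F1) with $b=2B/N$ and $s^2=C/N$, and take a union bound. This gives

$$\mathbb E\max_l\|\hat\Sigma_{ll}-\mathbb E\hat\Sigma_{ll}\|\le C\big(\sqrt{L/n}+L^2/n\big),$$

and the same bound holds for the independent array $\hat\Sigma'$. By (8) and the bound on the diagonal bias, $\chi=\max_l|\hat V_{ll}/V_{ll}-1|$ satisfies $\mathbb E\chi\le C(t+L^2/n)$.

If $\chi\le1/2$, then $\|\hat Q-Q\|\le C(\|\hat V-V\|+\chi\|Q\|)$. So in every case

$$\ell(\hat Q,Q)\le C\big(\|\hat V-V\|/\|V\|+\chi\big).$$

Together with (9) and (10), this proves (4). ∎

### Proof of Theorem 2

We use the two-point method. Suppose that two admissible models have targets of bounded norm at distance at least $x$, and that their data are within total variation $1/2$. Then the minimax risk is at least $c\min(1,x)$. Throughout, $c_l=0$ and the $e_l$ are independent standard normal variables.

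**The sampling term.** Put $\lambda=\log d$ and $s_i=0$. Let

$$X_l=e_l+(-1)^l\lambda Z,$$

where $Z$ is an independent Bernoulli variable with mean $p\le d^{-1/2}$.

The value $V_{ll}=v(p)$ does not depend on $l$. Conditioning on the four Bernoulli variables in $\mathbb Eh^2$ shows that $v$ is a polynomial with $|v'|\le C\lambda^2$. Thus $v(p)=1/(\pi\kappa)+o(1)$. Also $pe^{\lambda/K}\to0$, so Assumption 1 holds for large $d$. The bivariate densities are at most $1/(2\pi)$. The centered mean has $L^4$ norm at most $3^{1/4}d^{-1/2}+\lambda/d\le\tau$. The law is therefore admissible.

Let $\Phi$ be the normal distribution function, and put $\gamma=\int(\Phi(s)-\Phi(s-\lambda))^2ds$. Then $\gamma\asymp\lambda$. By (3), every off-diagonal entry of $Q$ equals

$$q(p)=4\gamma^2p^2(1-p)^2/v(p).$$

Set $p_0=1/(\gamma\sqrt d)$. On $[p_0,2p_0]$ we have $q\asymp1/d$ and $(\log q)'=2/p-O(\lambda^2)\ge1/p$. For $0<x\le1$, the targets at $p_0$ and $(1+x)p_0$ thus have bounded norms and are at distance at least $cx$.

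Even if the $Z_i$ are revealed, the Kullback–Leibler divergence between the two samples is at most $2np_0x^2$. Take $x=\min\{1,(4np_0)^{-1/2}\}$ and apply Pinsker's inequality. The resulting lower bound is $c\min\{1,d^{1/4}\sqrt{\log d/n}\}$.

**The compositional term.** Now let $Z$ be standard normal, let $b=d^{-1/4}$, and put

$$X_l^{(t)}=e_l+\big((-1)^lb+t\big)Z,\qquad s_i=-tZ_i .$$

The observed table does not depend on $t$. Compare $t=0$ with $t=\min(\tau/3,b)$. For large $d$, both laws satisfy Assumptions 1 and 2. The mean has $L^4$ norm at most $3^{1/4}(d^{-1/2}+\tau/3+b/d)\le\tau$, so Assumption 4 holds too.

All correlations are at most $4b^2$ in absolute value, so both targets have norm at most $17$ by (F4). Two taxa with even indices have correlation $\rho_t=(b+t)^2/(1+(b+t)^2)$, and

$$\mathcal Q(\rho_t)-\mathcal Q(\rho_0)\ge\kappa(\rho_t^2-\rho_0^2)\ge cb^3t .$$

Restricting to even indices shows that the targets are at distance at least $cdb^3t\ge c\min\{1,d^{1/4}\tau\}$. Taking the larger of the two lower bounds proves the first assertion.

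**The other matrices.** In the last construction take $b=0$, and compare $t=0$ with $t=d^{-1/2}$. The common correlation is $0$ in one model and $1/(d+1)$ in the other. By (F4), the two Pearson matrices, and likewise the two matrices $D$, have norms at most $2$ and are at distance at least $\sqrt\kappa\,(d-1)/(d+1)$. The observed tables coincide. ∎

### Proof of Theorem 3: upper bound

We may assume $n\ge k^2/\log d$, so that $N\ge d$ for large $d$. Let $\Sigma=\mathbb E\,u^1\otimes u^1$. Since $n\le d^{1/\alpha}$, a large $C_1$ ensures that truncation has little effect:

$$\big|\,\|\Sigma_{lm}\|-\sqrt{V_{lm}}\,\big|\le1/n.\tag{11}$$

**An analytic approximation to the norm.** Extend the inner product of $\mathcal H\otimes\mathcal H$ to a complex bilinear form $[\cdot,\cdot]$ on its complexification. Define the entire function

$$f(w)=\frac2\pi\int_0^T\frac{1-\cos(tz)}{t^2}\,dt,\qquad z^2=[w,w].$$

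For real $w$, the same expression with $T=\infty$ equals $\|w\|$. Therefore

$$0\le\|w\|-f(w)\le\min\{\|w\|,2/T\}\qquad(w\text{ real}).\tag{12}$$

For complex $w$, put $y=\|\operatorname{Im}w\|$. We have $|z|^2\le\|w\|^2$ and $\operatorname{Re}z^2=\|w\|^2-2y^2$. These imply $|\operatorname{Im}z|\le y$ and $\|w\|\le|z|+\sqrt2\,y$.

The derivative is $f'(w)\xi=\frac2\pi z^{-1}\operatorname{Si}(Tz)[w,\xi]$, where $\operatorname{Si}$ is the sine integral. Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$ and $|\operatorname{Si}|\le2$ on the real line, we have $|\operatorname{Si}(\zeta)|\le2\min(1,|\zeta|)e^{|\operatorname{Im}\zeta|}$. It follows that $\|f'(w)\|\le C(1+Ty)e^{Ty}$. Cauchy's estimates at radius $1/T$ now give

$$\|f^{(j)}(w)\|\le CT^{j-1}e^{2T\|\operatorname{Im}w\|},\qquad j=1,2,3.\tag{13}$$

**The imaginary part.** We have $F_{lm}=\operatorname{Re}f(W_{lm})$, where

$$W=\sqrt N\,\Sigma+\sum_{a=1}^{2N}\xi^a,\qquad\xi^a=N^{-1/2}\omega_a(u^a\otimes u^a-\Sigma).$$

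Here $\|\xi^a_{lm}\|\le2B/\sqrt N$ and $\sum_a\mathbb E\|\xi_{lm}^a\|^2\le C$. Note that $TB/\sqrt N\to0$.

Put $M=\max_{l,m}\exp(2T\|\operatorname{Im}W_{lm}\|)$, $\varepsilon=\alpha/4$ and $p=(3+1/\alpha)/\varepsilon$. Integrating (F1) with $\lambda=4pT$ gives

$$\mathbb EM^p\le3d^2e^{Cp^2T^2}\le3d^3,$$

provided that $c_1$ is small. Let $\mathbb E_a$ denote conditioning on $u^1,\dots,u^a$. By the inequalities of Jensen and Doob,

$$\mathbb EM\le3d^\varepsilon,\qquad\Pr\big(\max_a\mathbb E_aM>d^\varepsilon\big)\le3/n.\tag{14}$$

By convexity, the first bound also holds if any of the $\xi^a$ are omitted from $W$. Changing or omitting a single $\xi^a$ changes $M$ by at most a constant factor. In particular $\mathbb E_aM\le C\,\mathbb E_{a-1}M$.

**Bias.** Fix $l,m$, and add the increments $\xi_{lm}^a+\xi_{lm}^{N+a}$, $a\le N$, to $\sqrt N\,\Sigma_{lm}$ one at a time. Each increment is centered and independent of the earlier ones. Every complex quadratic form in an increment also has mean zero, because $\omega_a^2+\omega_{N+a}^2=0$.

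The first two Taylor terms therefore vanish in expectation at each step. By (13) and (14),

$$|\mathbb Ef(W_{lm})-f(\sqrt N\,\Sigma_{lm})|\le CN\,T^2d^\varepsilon(B/\sqrt N)^3\le d^{2\varepsilon}/\sqrt N .$$

Together with (11) and (12), this gives

$$\Big|\frac{\mathbb EF_{lm}}{\sqrt N}-\sqrt{V_{lm}}\Big|\le\frac2{T\sqrt N}\,1\{V_{lm}\ne0\}+\frac{Cd^{2\varepsilon}}N .$$

Summing rows and using $N\ge d$,

$$\Big\|\frac{\mathbb EF}{\sqrt N}-\big(\sqrt{V_{lm}}\big)_{l,m}\Big\|\le\frac{2k}{T\sqrt N}+\frac{Cd^{1/2+2\varepsilon}}{\sqrt N}.\tag{15}$$

**Fluctuation.** Expand each entry of $F$ around $W-\xi^a$. By (13),

$$F=F^a+N^{-1/2}\,G^a\bullet(u^a\otimes u^a-\Sigma)+U^a .$$

Here the matrix $F^a$ and the symmetric array $G^a$ do not depend on $u^a$. Moreover $\|G^a_{lm}\|\le CM$ and $|U^a_{lm}|\le CMTB^2/N$. The martingale differences of $F$ are thus

$$Z_a=N^{-1/2}(\mathbb E_{a-1}G^a)\bullet(u^a\otimes u^a-\Sigma)+(\mathbb E_a-\mathbb E_{a-1})U^a .$$

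Work on the predictable event $\{\mathbb E_{a-1}M\le d^\varepsilon\}$. Summing rows gives $\|Z_a\|\le CBd^{1/2+\varepsilon}$. Apply Lemma 3 conditionally, with $g_l\le Cd^{1+2\varepsilon}$. By (11), the matrix $(\|\Sigma_{lm}\|)$ has norm at most $C\|D\|$. Therefore

$$\|\mathbb E_{a-1}Z_a^2\|\le Cd^{2\varepsilon}\Big(\frac{Bd\|D\|}N+\frac{d^2T^2B^4}{N^2}\Big)\le\frac{Cd^{1+2\varepsilon}T^2B^4\|D\|}N .$$

Apply (F3) to $Z_a1\{\mathbb E_{a-1}M\le d^\varepsilon\}$, and use (14) and $\|D\|\ge1$. For large $d$, with probability at least $1-4/n$,

$$\|F-\mathbb EF\|\le d^{1/2+2\varepsilon}\|D\|.\tag{16}$$

**Normalization.** By (F1) and (11), $\max_l|\hat\sigma_l-\sqrt{V_{ll}}|\le C\sqrt{\log d/n}$ with probability at least $1-1/n$. This adds a relative error of the same order. Since $d^{1/2+2\varepsilon}\le k/\sqrt{\log d}$ for large $d$, (15) and (16) prove the upper bound. ∎

### Proof of Theorem 3: lower bound

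Additional samples cannot increase the minimax risk, so we may assume $n\ge k^2/\log d$.

**Two priors.** Choose a smooth, even, $2\pi$-periodic function $g\ge0$ that vanishes on $[-1,1]$ and is not identically zero. Its Fourier coefficients are real, even and rapidly decreasing, and they sum to zero. Normalize their positive and negative parts to obtain symmetric laws $\pi_0,\pi_1$ on $\mathbb Z$.

These laws have all moments, and their characteristic functions differ by $c_0g$ for some $c_0>0$. Their first absolute moments $m_0,m_1$ satisfy

$$m_1-m_0=\frac{2c_0}\pi\int_0^\infty\frac{g(t)}{t^2}\,dt>0 .$$

Put $q=\lfloor k/2\rfloor$, $T_0=4\sqrt{\log d}$ and $\theta=1/(3T_0\sqrt n)$. Then $q\theta\le1$. Under prior $j\in\{0,1\}$, let $\Xi$ be a $q\times q$ matrix with independent entries from $\pi_j$. With independent standard normal $e_l$, put

$$X_{q+m}=e_{q+m}+\theta\sum_{l\le q}\Xi_{lm}e_l\quad(m\le q),\qquad X_l=e_l\quad\text{for all other }l .$$

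Each row of $D$ has at most $2q\le k$ nonzero entries.

**Separation.** With probability tending to one, every row and column of $\Xi$ has sum of squares at most $Cq$. This follows from a fourth moment bound and a union bound. Also $q^{-2}\sum|\Xi_{lm}|\to m_j$ in probability.

On the first event, all variances lie in $[1,1+C/q]$, so Assumption 1 holds. Correlations within the second block are at most $C/q$ in absolute value. Those between the two blocks equal $(1+o(1))\theta\Xi_{lm}$ and tend to zero uniformly. By (F4), $\|D\|\le C$ and

$$\varphi(D):=\frac1q\sum_{l,m\le q}D_{l,q+m}=\big(\sqrt\kappa\,m_j+o_P(1)\big)\,q\theta .$$

The functional $\varphi$ is linear, and $|\varphi(A)|\le\|A\|$. Suppose that an estimator had maximal risk below a sufficiently small multiple of $q\theta$. By Markov's inequality, it would yield a test between the priors whose two error probabilities sum to at most $1/2+o(1)$.

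**Indistinguishability.** Let $E$ be the $n\times q$ matrix formed by the first $q$ data columns. Its entries are independent standard normal and $q\le n$, so $\|E\|\le3\sqrt n$ with probability tending to one.

On this event, data column $q+m$ can be generated from $y_m=\Xi_{\cdot m}/T_0+\mathcal N(0,I_q)$ as

$$\frac{Ey_m}{3\sqrt n}+\mathcal N\Big(0,\ I_n-\frac{EE^\top}{9n}\Big).$$

Let $p_j$ be the density of one coordinate of $y_m$ under prior $j$. The two laws of the data are then within total variation $q^2\|p_0-p_1\|_{L^1}+o(1)$.

The Fourier transform of $p_0-p_1$ is $c_0g(t/T_0)e^{-t^2/2}$, which vanishes for $|t|\le T_0$. Both it and its derivative have $L^2$ norm at most $Ce^{-T_0^2/4}=Cd^{-4}$. By Cauchy–Schwarz and Plancherel's theorem,

$$\|p_0-p_1\|_{L^1}\le\sqrt\pi\,\big\|(1+x^2)^{1/2}(p_0-p_1)\big\|_{L^2}\le Cd^{-4}.$$

The total variation therefore tends to zero, and no such test exists. Hence the minimax risk is at least $cq\theta$, which has order $k/\sqrt{n\log d}$. ∎
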